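# About √n evaluations suffice for inverse quasi-variational inequalities with regular network maps, with applications to traffic and network equilibrium control

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study black-box inverse quasi-variational inequalities in $\mathbb R^n$. The operator is a sum of unknown scalar monotone laws acting along known directions, and only the sum can be observed. The constraint is a box whose sides decrease with the corresponding variable. The laws and the sides are assumed regular, in a sense that admits all convex or concave Lipschitz laws but excludes narrow spikes of the slope. Let $Q$ bound the dimension, the number of laws, the slopes and their variation, and the inverse relative accuracy. We give a randomized algorithm that uses $\sqrt n\,Q^{o(1)}$ evaluations. For polynomial $Q$ this is $n^{1/2+o(1)}$, whereas the previous guarantees are of order at least $n$. Under strong monotonicity with modulus $1/Q$, restarting gives linear convergence. We apply the result to road pricing with fixed routes and to a network of $N$ markets with known affine prices and unknown regular transport laws. The latter can be controlled with $\sqrt N\,Q^{o(1)}$ price-setting trials, even when all routes are present. Using tax trials instead costs an explicit extra factor.

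**KEYWORDS** Inverse quasi-variational inequality; oracle complexity; linear convergence; randomized smoothing; network equilibrium control problem

**MATHEMATICS SUBJECT CLASSIFICATIONS** 47J20; 49J40; 90C25; 90C60

## 1. Introduction

Throughout, $\mathbb R^n$ carries the Euclidean inner product and norm, and $P_C$ is the projection onto a closed convex set $C$. Given $f:\mathbb R^n\to\mathbb R^n$ and a map $\Phi$ with nonempty closed convex values, the inverse quasi-variational inequality problem (IQVIP) [1] asks for $x^*$ such that

$$f(x^*)\in\Phi(x^*)\quad\text{and}\quad\langle x^*,y-f(x^*)\rangle\ge0\quad\forall\,y\in\Phi(x^*).\tag{1}$$

For constant $\Phi$ this is the inverse variational inequality, that is, the variational inequality for $f^{-1}$.

Such problems model regulation [2,3]. The variable $x$ lists tolls or taxes, and $f(x)$ describes how a network responds. The authority has no formula for $f$. To evaluate it, the authority must impose a policy and observe the outcome. The cost of a method is therefore its number of evaluations.

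Dey and Reich [4] and Trinh and Vuong [5] proved linear convergence of the projection algorithm

$$x_{j+1}=x_j+\alpha_j\big[P_{\Phi(x_j)}(f(x_j)-\lambda x_j)-f(x_j)\big]\tag{2}$$

for strongly monotone $f$ and slowly moving $\Phi$. Their rates deteriorate polynomially with the condition number. In the market model of [5], strong monotonicity actually fails, because raising all supply taxes and lowering all demand taxes by the same amount changes no flow.

For ill-conditioned problems, the known methods meet a barrier at $n$ evaluations:

- Algorithm (2) and its inertial variants need $\Omega(n)$ evaluations already for a linear problem on a path [6, Section 2.1].
- Cutting-plane methods use $n$ evaluations times a logarithm [7]. They underlie the known bounds for general toll setting and for market clearing from aggregate observations [8,9].
- Without structural information no algorithm does better, even for linear $f$ and polynomial accuracy [10].

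The authority does, however, know which routes can exist. This suggests the following question.

*Can a nonlinear network be controlled to high accuracy with far fewer trials than there are taxes, when only totals are observed?*

Our first aim is to answer this question positively for maps

$$f(x)=\sum_{e=1}^m\psi_e(\langle a_e,x\rangle)\,a_e,\tag{3}$$

where the directions $a_e$ are known and the laws $\psi_e$ are unknown, monotone and regular (Definition 2.1). The constraint is a box with regular, monotonically moving sides. When $m$, the slopes, their variation and the inverse relative accuracy are polynomial in $n$, we need $n^{1/2+o(1)}$ evaluations. A complete network has order $n^2$ unknown laws, while the algorithm sees only $n^{3/2+o(1)}$ numbers. To our knowledge, no bound below order $n$ was known at this accuracy for nonlinear laws on dense networks, even for $\psi_e(t)=(t-c_e)^+/T_e$.

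Our second aim is to apply this result to versions of the two control problems in [5].

The closest earlier results are the following. For *linear* laws, Jambulapati et al. [11] recover a spectral approximation of the matrix from few matrix–vector products; Lemma 3.8 is a simple version of their idea. Lee and Sidford [12] solve linear programs in about $\sqrt n$ iterations, each of which reads all the data. Our control of the covariance is modelled on their way of tracking weights. Dong et al. [13] minimize sums of convex functions with nearly linearly many queries, but they query the terms individually.

We also use randomized smoothing [14], the convex objective of Gaussian variational approximation [15], a cooling schedule like that of [16], and the rotation argument of Maurey and Pisier [17]. The new ingredient is that the exact solution of a *sampled* problem, built from very few samples, concentrates along every direction $a_e$. It can therefore stand in for the point on a central path.

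Section 2 gives the assumptions. Section 3 presents the algorithm and its analysis, and Section 4 contains the applications.

## 2. Preliminaries

A constant $A\ge1$ is fixed throughout. All implicit constants depend only on $A$.

**Definition 2.1:** A *regular law of size $Q$* is a nondecreasing Lipschitz function $\psi:\mathbb R\to\mathbb R$ whose right derivative $\psi'$ exists everywhere, has supremum and total variation at most $Q$, and satisfies

$$\psi'(t)\le\frac A\varsigma\big(\psi(z+2\varsigma)-\psi(z-2\varsigma)\big)\quad\text{whenever }\varsigma>0,\ |t-z|\le\varsigma.\tag{4}$$

A *regular network map of size $Q$* is a map (3) with known unit vectors $a_e$, regular laws of size $Q$, and $m+n\le Q$.

Every convex or concave nondecreasing law satisfies (4) with $A=1$. A law that vanishes on a half-line and has slopes within a factor $A$ of each other elsewhere also satisfies (4). The condition is preserved by sums, shifts, positive multiples and the substitutions $\psi(ct)/c$ with $c\ne0$. It fails for an arbitrarily steep ramp between two flat pieces, such as a hard capacity.

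A regular network map of size $Q$ is $Q^2$-Lipschitz and is the gradient of a convex function. Our assumptions are as follows.

**(H1)** $f$ is a regular network map of size $Q$, accessible only through evaluations.

**(H2)** $\Phi(x)=\prod_i[g_i(x_i),h_i(x_i)]$, where $g_i\le h_i$ are known and $-g_i,-h_i$ are regular laws of size $Q$.

As in [5], accuracy is measured by

$$\operatorname{res}(x)=f(x)-P_{\Phi(x)}(f(x)-x),$$

which vanishes exactly at the solutions of (1). We count evaluations only. The remaining work consists of real arithmetic, Gaussian sampling and convex programs of polynomial size. We write

$$W(Q)=\exp\big(C\sqrt{\log Q}\,\log\log Q\big)=Q^{o(1)},\qquad Q\ge16,$$

where $C$ may change between statements. Replacing $Q$ by a fixed power of $Q$ changes only $C$.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ are the operator, Frobenius and Schatten norms. We use the inequalities of Hoeffding, Pinsker, Weyl and Hölder, and the following facts.

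- If $\psi:\mathbb R\to\mathbb R$ and $u:\mathbb R^d\to\mathbb R$ are Lipschitz, then $\nabla(\psi\circ u)=\psi'(u)\nabla u$ almost everywhere [18, Theorem 2.1.11].
- For a standard Gaussian vector $\zeta$ and a Lipschitz map $u$, we have $\mathbb E[u(\zeta)\zeta^\top]=\mathbb E[\partial u/\partial\zeta]$.
- For symmetric $X,Y$, we have $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ (Golden–Thompson) [19].

## 3. Linear convergence analysis

**Theorem 3.1:** *Assume (H1) and (H2) with $Q\ge16$. Let $x_0$ and $R>0$ be given such that (1) has a solution within distance $R$ of $x_0$. A randomized algorithm makes at most $\sqrt n\,W(Q)$ evaluations of $f$ and, with probability at least $1-1/Q$, returns $x$ with*

$$\|\operatorname{res}(x)\|\le R/Q.$$

*On this event all queries lie within $Q^{O(1)}R$ of $x_0$. Evaluation errors of norm $R\exp(-C\log^3Q)$ are allowed.*

**Corollary 3.2:** *Assume (H1) and (H2) with $Q\ge16$. Suppose that $f$ is $(1/Q)$-strongly monotone, or that all $-g_i,-h_i$ are. Then (1) has a unique solution $x^*$, and*

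$$\|x-x^*\|\le2Q^3\|\operatorname{res}(x)\|\quad\forall\,x.\tag{5}$$

*The residual can be reduced by any factor $\epsilon\le1/2$ with an expected number of at most $\sqrt n\,W(Q)\log(1/\epsilon)$ evaluations.*

The speed of $\Phi$ need not be small relative to the monotonicity of $f$. Both results follow from the case of an equation.

**Proposition 3.3:** *Let $F$ be a regular network map of size $Q\ge16$ with a zero in the unit ball. With probability at least $1-1/Q$, one can find $b$ with $\|F(b)\|\le1/Q$ using $\sqrt n\,W(Q)$ evaluations at points of norm $Q^{O(1)}$. Evaluation errors of norm $\exp(-C\log^3Q)$ are allowed.*

The method smooths $F$ with a Gaussian of covariance $LL^\top$. It shrinks this covariance while keeping it proportional to the inverse of the smoothed Jacobian.

### 3.1. *Smoothing*

We may assume that $Q$ is large. Put $M=Q^6$. Add to $F$ the $n$ laws $Q^5(t-P_{[-Q,Q]}t)$ along the coordinate vectors, and then add $t/M$ to every law. Call the resulting laws $\psi_e$ again, and call the resulting map $\tilde F=\nabla\Psi$. One evaluation of $F$ gives one of $\tilde F$.

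The laws are regular of size $M$, and $\psi_e'\ge1/M$. The matrix $T=\sum_ea_ea_e^\top$ satisfies $I\preceq T\preceq QI$.

Let $\tilde x$ be the zero of $\tilde F$, and let $x^\circ$ be a zero of $F$ in the unit ball. The map $\tilde F-T/M$ is monotone and vanishes at $x^\circ$. Thus $\langle T\tilde x,\tilde x-x^\circ\rangle\le0$, which gives

$$\|\tilde x\|\le\sqrt Q,\qquad\|F(\tilde x)\|=\|T\tilde x\|/M\le Q^{3/2}/M.\tag{6}$$

Set

$$\Lambda=\log M,\quad J=\lceil\sqrt\Lambda\,\rceil,\quad\Omega=M^{2/J},\quad s_l=(3\Lambda)^l\quad(0\le l\le J).$$

Let $\omega_l$ be the probability weights proportional to $\Omega^{-l}$, and put

$$K=\lceil20A\Omega s_J^2\rceil,\qquad\eta=K^{-2},\qquad r=K^{-3},\qquad\alpha=K^{-7},\qquad k=K^{12}.$$

Then $K^{O(1)}\le W(Q)$, and $K$ exceeds any fixed power of $\Lambda$. A quantity is called *negligible* if it is $M^{-\omega(1)}$, uniformly over all instances. An example is $\mathbb P(|\zeta|>\Lambda)$ for a standard Gaussian $\zeta$. Multiplication by $M^{O(1)}$ preserves negligibility.

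For one law $\psi$ and $j=0,1,2$, define

$$d_j(z,\xi)=\sum_l\omega_ls_l^j\,\psi'(z+s_l\xi),\qquad\bar d_j(z,\sigma)=\mathbb E\,d_j(z,\sigma\zeta).$$

**Lemma 3.4:** *For $\sigma>0$ the following hold.*

(a) $1/M\le\bar d_0\le\bar d_2\le K\bar d_0$.

(b) $|\sigma\partial_z\log\bar d_j|+|\sigma\partial_\sigma\log\bar d_j|\le4\Lambda^2$.

(c) $d_j(z',\xi)\le K\bar d_0(z,\sigma)$ *whenever* $|z'-z|\le\sigma$ *and* $|\xi|\le2\Lambda\sigma$.

(d) *The oscillation of $\psi'$ on the interval of radius $\varepsilon\sigma$ about $z+s_l\sigma\zeta$ has expectation at most $\varepsilon M$.*

**Proof:** Part (a) is immediate. Let $q(z,\varsigma)=\mathbb E\psi'(z+\varsigma\zeta)\ge1/M$. Differentiating the Gaussian density gives

$$\varsigma\partial_zq=\mathbb E[\zeta\psi'],\qquad\varsigma\partial_\varsigma q=\mathbb E[(\zeta^2-1)\psi'].$$

Splitting at $|\zeta|=\Lambda$ bounds each of these by $2\Lambda^2q$ in absolute value. This proves (b).

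For (c), let $l<J$. The point $z'+s_l\xi$ lies within $s_{l+1}\sigma$ of $z$. The standard Gaussian density exceeds $1/19$ on $[-2,2]$, so (4) yields

$$\psi'(z'+s_l\xi)\le19A\,q(z,s_{l+1}\sigma).$$

Also $\omega_l=\Omega\omega_{l+1}$ and $\omega_J\psi'\le1/M\le\bar d_0$. Summing over $l$ proves (c).

The oscillation in (d), integrated over the centre of the interval, is at most $2\varepsilon\sigma M$. The density of that centre is at most $1/(2\sigma)$. ■

A *state* is a triple $(b,L,\mu)$ with $b\in\mathbb R^n$, $L$ an invertible matrix and $\mu>0$. Define

$$\sigma_e=\|L^\top a_e\|,\qquad\|v\|_L=\max_e\frac{|\langle a_e,v\rangle|}{\sigma_e},\qquad\mathcal L[c_e]=\frac1\mu\sum_ec_e\,L^\top a_ea_e^\top L.$$

Note that $\|Ly\|_L\le\|y\|$. A *sample* $\zeta=(\zeta_1,\dots,\zeta_k)$ consists of independent standard Gaussian vectors. Put

$$H_j=\mathcal L\big[\bar d_{e,j}(\langle a_e,b\rangle,\sigma_e)\big],\qquad D_{j,i}(x)=\mathcal L\big[d_{e,j}(\langle a_e,x\rangle,\langle a_e,L\zeta_i\rangle)\big].$$

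The state is *balanced* if $\|H_2-I\|\le1/2$. In that case, for every sample and every $x$,

$$\frac I{2K}\preceq H_0\preceq2I,\qquad\frac I{2KM^2}\preceq D_{j,i}(x)\preceq2KM^2I,\qquad\|L\|^2\le2\mu M.\tag{7}$$

**Lemma 3.5:** *In a balanced state, outside an event of negligible probability, all $x$ with $\|x-b\|_L\le5r$ satisfy*

$$D_{j,i}(x)\preceq2KI\quad\forall\,i,j,\qquad(1-\eta)H_j\preceq\frac1k\sum_iD_{j,i}(x)\preceq(1+\eta)H_j\quad(j=0,2).\tag{8}$$

We call such a sample *good*.

**Proof:** Outside a negligible event, $|\langle a_e,L\zeta_i\rangle|\le\Lambda\sigma_e$ for all $e,i$. Lemma 3.4(c) then gives the first bound.

For the second bound it suffices to compare coefficients, for one $e$ at a time. Cover the range of $\langle a_e,x\rangle$ by $M^{O(1)}$ intervals of radius $M^{-4}\sigma_e$. On each interval, bracket every term of $d_{e,j}$ by its infimum and supremum.

By Lemma 3.4(d), the means of the two brackets differ by at most $\bar d_{e,0}/M$. By Lemma 3.4(c), truncating the brackets at $K\bar d_{e,0}$ affects only a negligible event and changes the means negligibly. Hoeffding's inequality puts the empirical means within $\Lambda K\bar d_{e,0}/\sqrt k$ of the true means, outside a negligible event.

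Finally, by Lemma 3.4(b), $\bar d_{e,j}$ varies by a factor $1+O(\Lambda^2r)$ over the whole range. These relative errors sum to less than $\eta$. ■

### 3.2. *The sampled problem*

Define

$$\Psi_{L,\zeta}(x)=\frac1k\sum_i\sum_l\omega_l\,\Psi(x+s_lL\zeta_i).$$

Its unique minimizer $\chi=\chi(L,\zeta)$ is called the *centre*. It is Lipschitz in $\zeta$, because $\tilde F$ is Lipschitz and strongly monotone. Differentiating the optimality condition shows that $y=L^{-1}\chi$ satisfies, almost everywhere,

$$\frac{\partial y}{\partial\zeta_i}=-\Big(\sum_{i'}D_{0,i'}(\chi)\Big)^{-1}D_{1,i}(\chi).$$

In a balanced state this matrix always has norm $M^{O(1)}$, by (7). By (8),

$$\|\partial y/\partial\zeta_i\|\le8K^2/k\quad\text{if the sample is good and }\|\chi-b\|_L\le5r.\tag{9}$$

A balanced state is called *centred* if $\mathbb P(\|\chi-b\|_L\le3r)\ge1/2$.

**Lemma 3.6:** *In a centred state, the centres $\chi,\chi'$ of two independent samples satisfy*

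$$\|\chi-b\|_L\le4r,\qquad\|\chi-\chi'\|_L\le r$$

*outside an event of negligible probability.*

**Proof:** Join the samples by $\zeta^\theta=\zeta\cos\theta+\zeta'\sin\theta$ for $0\le\theta\le\pi/2$. For each $\theta$, the point $\zeta^\theta$ and its derivative $\dot\zeta^\theta$ are independent samples. Let $u_e(\zeta)=\langle a_e,\chi(L,\zeta)\rangle/\sigma_e$ and

$$I_e=\int_0^{\pi/2}\big|\langle\nabla u_e(\zeta^\theta),\dot\zeta^\theta\rangle\big|\;\mathbf 1\{\|\chi(L,\zeta^\theta)-b\|_L\le5r\}\,d\theta.$$

By Fubini's theorem, almost surely $u_e$ is differentiable at $\zeta^\theta$ for almost every $\theta$.

When $\zeta^\theta$ is good and the indicator equals one, (9) gives $\|\nabla u_e\|\le8K^2/\sqrt k=8K^{-4}$. In all cases $\|\nabla u_e\|\le M^{O(1)}$. Conditionally on $\zeta^\theta$, the inner product is Gaussian with standard deviation $\|\nabla u_e\|$. Hence

$$\mathbb E\big(I_e-4\pi\Lambda K^{-4}\big)^+$$

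is negligible. By Markov's inequality, $I_e<r$ for all $e$ outside a negligible event.

Suppose this holds and $\|\chi-b\|_L\le4r$. As long as the moving centre stays within $5r$ of $b$, its displacement is less than $r$. By continuity it never leaves that region. Therefore

$$\mathbb P\big(\|\chi-b\|_L\le4r,\ \|\chi'-\chi\|_L>r\big)\ \text{is negligible}.\tag{10}$$

Since the state is centred and the samples are independent, $\mathbb P(\|\chi'-b\|_L>4r)$ is at most twice the probability in (10). The same bound holds for $\chi$, and (10) completes the proof. ■

The covariance will be steered by the function

$$V(L)=\mathbb E\min_x\Psi_{L,\zeta}(x).$$

It is convex, since $\Psi_{L,\zeta}(x)$ is jointly convex in $(x,L)$. It is differentiable by Danskin's theorem. Moreover $V(LO)=V(L)$ for orthogonal $O$, so the matrix

$$E(L,\mu)=\mu^{-1}L^\top\nabla V(L)-I$$

is symmetric.

**Lemma 3.7:** *In a centred state, $E=E(L,\mu)$ has the following properties.*

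(a) $\|E-(H_2-I)\|\le3\eta$.

(b) *For symmetric $X$ with $\|X\|_F\le1/2$ there is a matrix $Z$ such that*

$$E(L(I+X),\mu)=E+X+Z+X(E+Z),\qquad\langle X,Z\rangle\ge0,\qquad\|Z\|_F\le8K\|X\|_F.$$

**Proof:** Danskin's formula and Gaussian integration by parts give

$$
\begin{aligned}
I+E&=\frac1{\mu k}\sum_i\mathbb E\Big[L^\top\sum_l\omega_ls_l\tilde F(\chi+s_lL\zeta_i)\,\zeta_i^\top\Big]\\
&=\mathbb E\,\frac1k\sum_i\Big(D_{2,i}(\chi)+D_{1,i}(\chi)\frac{\partial y}{\partial\zeta_i}\Big).
\end{aligned}
$$

By Lemmas 3.5 and 3.6 and by (9), the last average is within $\frac32\eta+16K^3/k$ of $H_2$ outside a negligible event. On that event its norm is $M^{O(1)}$. This proves (a).

For (b), consider the nonnegative convex function

$$\mathcal B(Y)=\mu^{-1}\big[V(L+LY)-V(L)-\langle\nabla V(L),LY\rangle\big]$$

on all square matrices. Let $\|Y\|_F\le1$. Bound $V(L+LY)$ from above by using $\chi(L,\zeta)$ in the minimum, and expand along the segment from $L$ to $L+LY$.

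Outside a negligible event, $\|\chi-b\|_L\le4r$ and all of $|\langle a_e,L\zeta_i\rangle|$ and $|\langle a_e,LY\zeta_i\rangle|$ are at most $\Lambda\sigma_e$. Lemma 3.4(c) then bounds the Taylor remainder, divided by $\mu$, by

$$\frac K{2k}\sum_i\langle Y\zeta_i,H_0Y\zeta_i\rangle\le\frac Kk\sum_i\|Y\zeta_i\|^2.$$

On the exceptional event the same bound holds with an extra factor $M^2$. Taking expectations, with the Cauchy–Schwarz inequality on that event, gives $\mathcal B(Y)\le2K\|Y\|_F^2$.

Put $Z=\nabla\mathcal B(X)$. Convexity gives $\langle X,Z\rangle\ge0$. For $\|Y\|_F=\|X\|_F$ it also gives

$$\langle Z,Y\rangle\le\mathcal B(X+Y)\le8K\|X\|_F^2,$$

which bounds $\|Z\|_F$. Finally, $I+E(L(I+X),\mu)=(I+X)(I+E+Z)$. ■

Next we estimate $H_2$. The argument uses matrix multiplicative weights [20], as in [11].

**Lemma 3.8:** *In a balanced state, $K^{O(1)}$ evaluations produce a symmetric matrix $\hat H$ with $\|\hat H-H_2\|=O(\eta)$, outside an event of negligible probability.*

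**Proof:** Draw a sample and put $D=\frac1k\sum_iD_{2,i}(b)$. If the sample is good, then $\|D-H_2\|\le2\eta$, and $D$ belongs to the known convex set

$$\mathcal C=\{C=\mathcal L[c_e]:\ c_e\ge0,\ C\preceq3I\}.$$

Let $\varepsilon=e^{-\Lambda^2}$. For a unit vector $v$, we can compute

$$\frac{L^\top}{\mu k\varepsilon}\sum_{i,l}\omega_ls_l^2\big[\tilde F(b+s_lL\zeta_i+\varepsilon Lv)-\tilde F(b+s_lL\zeta_i)\big].\tag{11}$$

By Lemma 3.4(d) and Markov's inequality, outside a negligible event each $\psi_e'$ oscillates by at most $\sqrt\varepsilon$ on every interval involved. Then (11) equals $Dv$ up to a negligible error, simultaneously for all $v$. So we can multiply by $D$.

We construct $C_1,\dots,C_\tau\in\mathcal C$, where $\tau=\lceil\Lambda/\eta^2\rceil$. In round $t$, put

$$S_t=\eta\sum_{t'<t}(D-C_{t'}),\qquad Y^\pm=e^{\pm S_t}.$$

For $k$ fresh standard Gaussian vectors $v_i$, compute $z_i^\pm=e^{\pm S_t/2}v_i$. To do so, split the exponential into $K^{O(1)}$ equal factors whose exponents have norm at most one, and use Taylor polynomials of degree $\lceil\Lambda^2\rceil$. The error is negligible relative to $\|e^{\pm S_t/2}\|\,\|v_i\|$.

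Let $\hat Y^\pm=\frac1k\sum_iz_i^\pm(z_i^\pm)^\top$. By chi-square concentration, outside a negligible event and up to the error just described, $\hat Y^\pm$ reproduces $\operatorname{tr}Y^\pm$ and every $\langle L^\top a_e,Y^\pm L^\top a_e\rangle$ within a factor $1\pm\eta$. Since the coefficients $c_e$ are nonnegative,

$$|\langle\hat Y^\pm-Y^\pm,C\rangle|\le4\eta\operatorname{tr}Y^\pm\quad\forall\,C\in\mathcal C.$$

Measure $\langle\hat Y^\pm,D\rangle$ using (11). Choose $C_t\in\mathcal C$ so that $\langle\hat Y^\pm,C_t\rangle$ matches these two measurements within $\eta\operatorname{tr}\hat Y^\pm$. This is possible because $D\in\mathcal C$. It follows that

$$|\langle Y^\pm,D-C_t\rangle|=O(\eta)\operatorname{tr}Y^\pm.$$

Since $\|D-C_t\|\le3$, the Golden–Thompson inequality gives

$$\operatorname{tr}e^{\pm S_{t+1}}\le(1+O(\eta^2))\operatorname{tr}e^{\pm S_t}.$$

Hence $\|S_{\tau+1}\|\le\log n+O(\eta^2\tau)$. The matrix $\hat H=\tau^{-1}\sum_tC_t$ therefore satisfies $\|\hat H-D\|=O(\eta)$. ■

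### 3.3. *The algorithm*

Put $p=2\lceil\Lambda\rceil$, $q=p-1$ and $\beta=\alpha/(16\sqrt n)$. Start from

$$b=0,\qquad L=Q^3I,\qquad\mu=Q^{11}\sum_l\omega_ls_l^2.$$

Repeat the following steps until $\mu\le M^{-11}$, and then return $b$.

1. Compute $\hat E=\hat H-I$ by Lemma 3.8. Put $U=\hat E^q/\|\hat E^q\|_F$, with $U=0$ if $\hat E=0$.
2. Set $L'=L(I-\alpha U)$ and $\mu'=\mu/(1+\beta)$.
3. Draw a fresh sample $\zeta$. Starting from $y=0$, make $O(K\Lambda)$ projected gradient steps of size $1/3$ for
$$\min\{\Psi_{L',\zeta}(b+L'y)/\mu':\ \|L'y\|_{L'}\le5r\}.$$
Set $b'=b+L'y$ and pass to the state $(b',L',\mu')$.

Step 1 knows $E$ only in operator norm, while Step 2 moves only a little in Frobenius norm. The next lemma shows that this is enough.

**Lemma 3.9:** *Suppose that the state is centred, $\|E\|_p\le1/4$, and Step 1 succeeds. Then $\|E(L',\mu')\|_p\le1/4$.*

**Proof:** Let $N=E(L',\mu')-E$, a symmetric matrix. Apply Lemma 3.7(b) with $X=-\alpha U$. The change of $\mu$ adds a term of Frobenius norm at most $2\beta\sqrt n=\alpha/8$, and $\|X(E+Z)\|_F\le\alpha/3$. Thus

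$$N=-\alpha U+Z+N_0,\qquad\|N_0\|_F\le\alpha/2,\qquad\langle U,Z\rangle\le0,\qquad\|N\|_F\le10K\alpha.\tag{12}$$

If $\|E\|<1/10$, the claim follows from $n^{1/p}\le2$. So assume $\|E\|\ge1/10$.

For every symmetric $Y$ with $\|Y\|\le1/(40q)$, we claim that

$$\|(E+Y)^q-E^q\|_F=O(q\|Y\|)\,\|E^q\|_F.\tag{13}$$

Write the difference as $\sum_{j=0}^{q-1}(E+Y)^jYE^{q-1-j}$. By the inequalities of Hölder and Weyl, its Frobenius norm is at most

$$q\|Y\|\Big(\sum_i(|\lambda_i|+\|Y\|)^{2q-2}\Big)^{1/2},$$

where $\lambda_i$ are the eigenvalues of $E$. A term with $|\lambda_i|\ge1/40$ is $O(\lambda_i^{2q})$. The other terms sum to at most $n\,20^{2-2q}\le100\|E\|^{2q}$. This proves (13).

We have $\|\hat E-E\|=O(\eta)$ by Lemmas 3.7(a) and 3.8, and $\|N\|=O(\eta)$ by (12). Hence (13) gives

$$\Big\|\frac{(E+tN)^q}{\|E^q\|_F}-U\Big\|_F=O(q\eta)\qquad(0\le t\le1).$$

Together with (12), this yields

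$$\frac d{dt}\operatorname{tr}(E+tN)^p=p\langle(E+tN)^q,N\rangle\le p\|E^q\|_F\Big(-\frac\alpha2+O(q\eta K\alpha)\Big)<0,$$

because $q\eta K=O(\Lambda/K)$. So the Schatten norm decreases. ■

**Proof of Proposition 3.3:** We show that, outside a negligible event, every iteration starts from a balanced state with

$$\mathbb P(\|\chi-b\|_L\le2r)\ge3/4,\qquad\|E(L,\mu)\|_p\le1/4.\tag{14}$$

Here the probability refers to a fresh sample, with the state held fixed.

*The initial state.* The $n$ added laws have slope $Q^5$ outside $[-Q,Q]$, and they are smoothed at scale at least $Q^3$. The other contributions to the Jacobian have norm $O(Q^2)$. Hence $\|H_2-I\|=O(Q^{-2})$. Moreover,

$$\|\tilde F(x)-Q^5x\|=O(Q^2\|x\|+Q^{13/2}).$$

Outside a negligible event, $\|\zeta_i\|\le\Lambda\sqrt n$ for all $i$, and the sample mean $\bar\zeta$ satisfies $\|L\bar\zeta\|_L\le\Lambda/\sqrt k$. The optimality condition for $\chi$ then gives

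$$\Big\|\chi+\Big(\sum_l\omega_ls_l\Big)L\bar\zeta\Big\|=O(Q^{3/2}).$$

Thus $\|\chi\|_L\le K\Lambda/\sqrt k+O(Q^{-3/2})\le2r$. The state is centred, and Lemma 3.7(a) gives the second part of (14).

*One iteration.* By (14) and Lemma 3.7(a), $\|H_2-I\|\le1/4+3\eta$. By Lemma 3.4(b), the state therefore stays balanced if we apply Step 2 and move $b$ by at most $5r$ in $\|\cdot\|_{L'}$. Lemma 3.9 gives the second part of (14) for $(L',\mu')$.

The laws of $(L'\zeta_i)_{i\le k}$ and $(L\zeta_i)_{i\le k}$ have relative entropy at most $2k\alpha^2$. By Pinsker's inequality, their total variation distance is at most $1/K$. The centre depends only on these $k$ vectors, and $\|v\|_{L'}\le\|v\|_L/(1-\alpha)$. Hence $(b,L',\mu')$ is centred.

By Lemmas 3.5 and 3.6, outside a negligible event the sample of Step 3 is good and its centre lies in the feasible region. On this region the objective is $1/(4K)$-strongly convex and has a $3$-Lipschitz gradient. The region has radius at most $\sqrt n$, because

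$$\|y\|^2\le2\langle y,H_2y\rangle\le2\|L'y\|_{L'}^2\operatorname{tr}H_2.$$

Each projected gradient step contracts the error by $1-1/(12K)$. So $b'$ is within $r$ of this centre in $\|\cdot\|_{L'}$.

By Lemma 3.6 and Markov's inequality, outside a further negligible event this centre is within $r$ of a fresh centre with conditional probability at least $3/4$. This proves the first part of (14) for $(b',L',\mu')$.

*Termination.* There are $O(\Lambda/\beta)=\sqrt n\,K^{O(1)}$ iterations, each using $K^{O(1)}$ evaluations. The total failure probability is negligible.

At the end, (7) gives $\|L\|\le\sqrt2\,M^{-5}$. By (14), some sample has $\|\chi-b\|_L\le2r$ and $\|\zeta_i\|\le\Lambda\sqrt n$ for all $i$. All its points $\chi+s_lL\zeta_i$ lie within $M\|L\|$ of $b$, and a weighted average of $\tilde F$ over these points vanishes. Since $\tilde F$ is $M^2$-Lipschitz and $(1/M)$-strongly monotone,

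$$\|b-\tilde x\|\le M^4\|L\|\le\sqrt2/M.$$

Now (6) gives $\|F(b)\|\le1/Q$.

Throughout the run, $M^{-12}\le\mu\le M^{O(1)}$. By (7), all query points have norm $M^{O(1)}$ outside a negligible event. Evaluation errors of norm $e^{-\Lambda^3}$ are negligible both in (11) and in Step 3. ■

### 3.4. *From equations to the IQVIP*

**Proof of Theorem 3.1:** For $z=(\nu,\theta)\in\mathbb R^{2n}$, put $x=\nu-\theta$ and

$$\mathcal N(z)=(\mathcal N_1,\mathcal N_2)=\big(f(x)-g(\nu),\ h(-\theta)-f(x)\big).$$

This is a regular network map of size $O(Q)$, and it is $3Q^2$-Lipschitz. If $x^*$ solves (1), let $z^*$ consist of its positive and negative parts. Then $z^*$ and $\lambda^*=\mathcal N(z^*)$ are nonnegative and orthogonal.

Conversely, with the minimum taken componentwise,

$$\|\operatorname{res}(x)\|\le(1+Q)\,\|\min\{z,\mathcal N(z)\}\|.\tag{15}$$

To see this, fix a coordinate and drop its index. Let $\delta$ be the larger of $|\min\{\nu,\mathcal N_1\}|$ and $|\min\{\theta,\mathcal N_2\}|$. We have

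$$\operatorname{res}=\max\{f-h(x),\ \min\{x,\ f-g(x)\}\}.$$

Since $\theta\ge-\delta$, we get $x\le\nu+\delta$ and $f-g(x)\le\mathcal N_1+Q\delta$. So the inner minimum is at most $(1+Q)\delta$. For the other term there are two cases.

- If $\nu\le\delta$, then $f-h(x)\le Q\delta-\mathcal N_2\le(1+Q)\delta$.
- If $\nu>\delta$, then $\mathcal N_1\le\delta$ and $f-h(x)\le f-g(x)\le(1+Q)\delta$.

The lower bound is symmetric, and (15) follows.

We now make one step of the proximal method of multipliers [21]. Let $z_0$ consist of the positive and negative parts of $x_0$, and let $\lambda_0$ be the measured value of $\mathcal N(z_0)$. The pair $(z_0,\lambda_0)$ is within $R'=4Q^2R$ of $(z^*,\lambda^*)$. Put $\rho=Q^{-6}$ and

$$\mathcal M(z)=\mathcal N(z)+\rho(z-z_0)-(\lambda_0-z/\rho)^+.$$

This is a $\rho$-strongly monotone regular network map of size $Q^{O(1)}$. Let $\bar z$ be its zero, and let $\bar\lambda=(\lambda_0-\bar z/\rho)^+$.

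The operator $\mathcal T(z,\lambda)=(\mathcal N(z)-\lambda,\ z+N_{\mathbb R^{2n}_+}(\lambda))$, where $N_{\mathbb R^{2n}_+}$ is the normal cone, is monotone. It satisfies

$$0\in\mathcal T(z^*,\lambda^*),\qquad\rho(z_0-\bar z,\ \lambda_0-\bar\lambda)\in\mathcal T(\bar z,\bar\lambda).$$

Monotonicity gives $\|(\bar z,\bar\lambda)-(z_0,\lambda_0)\|\le R'$. The vector $\bar z+\rho(\bar\lambda-\lambda_0)$ is nonnegative and orthogonal to $\bar\lambda$, and $\|\mathcal N(\bar z)-\bar\lambda\|\le\rho R'$. Therefore

$$\|\min\{\bar z,\mathcal N(\bar z)\}\|\le2\rho R'.$$

Apply Proposition 3.3 to $u\mapsto\mathcal M(z_0+R'u)/R'$, taking a sufficiently large fixed power of $Q$ as the size. By strong monotonicity, the resulting point $z$ is so close to $\bar z$ that $\|\min\{z,\mathcal N(z)\}\|\le3\rho R'$. By (15),

$$\|\operatorname{res}(x)\|\le12(1+Q)Q^{-4}R\le R/Q.\qquad■$$

**Proof of Corollary 3.2:** Define $\Gamma_i(t)$ to be $\{g_i(t)\}$ for $t>0$, $[g_i(0),h_i(0)]$ for $t=0$, and $\{h_i(t)\}$ for $t<0$. Problem (1) says that $0\in f(x)-\Gamma(x)$. The operator $f-\Gamma$ is maximal monotone and $(1/Q)$-strongly monotone, so it has a unique zero.

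Let $\bar x=x-\operatorname{res}(x)$. The $i$th coordinate of $f(x)-\operatorname{res}(x)$ lies in $[g_i(x_i),h_i(x_i)]$. It equals the lower endpoint if $\bar x_i>0$ and the upper endpoint if $\bar x_i<0$. Hence

$$\operatorname{dist}\big(0,f(\bar x)-\Gamma(\bar x)\big)\le(Q^2+Q+1)\|\operatorname{res}(x)\|,$$

and (5) follows.

Apply Theorem 3.1 at the current point $x$, with size $Q^4$ and $R=2Q^3\|\operatorname{res}(x)\|$. A successful run at least halves the residual. A run that fails to do so is detected by one evaluation and is repeated. ■

## 4. Applications

In both applications the authority observes a vector of totals $\varphi(x)$. It has known target ranges

$$\mathcal U(x)=\prod_v[\underline u_v(x_v),\overline u_v(x_v)],$$

whose ends are regular laws. Fixed ranges and the moving boxes $x+[G,H]$ of [5] are examples. The authority seeks $x$ such that

$$\varphi(x)\in\mathcal U(x),\qquad\langle w-\varphi(x),x\rangle\le0\quad\forall\,w\in\mathcal U(x).\tag{16}$$

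This is (1) with $f=-\varphi$ and $\Phi=-\mathcal U$. Its residual has norm $\|\varphi(x)-P_{\mathcal U(x)}(\varphi(x)+x)\|$.

### 4.1. *Traffic assignment problems*

Suppose that $n$ links are tolled. Each of $m$ user groups has a fixed route with known incidence vector $a_e$. Its demand $d_e$ is an unknown function of the total toll on that route. The link counts are

$$\varphi(x)=\sum_ed_e(\langle a_e,x\rangle)\,a_e.$$

**Corollary 4.1:** *Let $Q\ge\max\{16,m+n\}$. Suppose that all $-d_e,\underline u_v,\overline u_v$ are regular laws of size $Q$, and that (16) has a solution within a given distance $R$ of $x_0$. With probability at least $1-1/Q$, tolls with residual at most $R/Q$ are found from link counts in $\sqrt n\,W(Q)$ trials.*

**Proof:** Normalizing the directions multiplies the size by at most $n$. Apply Theorem 3.1. ■

Linear demand truncated at zero is covered. Rerouting in response to congestion is not part of this model.

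### 4.2. *Network equilibrium control problems*

Consider the bipartite market of [2,5], with $N$ supply and demand markets in total. Let $w$ list the supplies and demands, and let $x$ list the taxes. For a supply market, $\pi_i$ is the purchase price including tax. For a demand market, $-\pi_j$ is the sale price net of tax. With affine price functions,

$$\pi=c+x+Bw,$$

where $B$ is a positive diagonal matrix.

A route with strictly increasing transport cost $t_{ij}$ carries $\psi_{ij}(-\pi_i-\pi_j)$, where the *shipment law* $\psi_{ij}$ is the inverse of $t_{ij}$ extended by zero. The affine costs of [5] give

$$\psi_{ij}(z)=(z-\mathcal T_{ij})^+/T_{ij},$$

which is convex. A missing route has $\psi_{ij}=0$, so the set of routes need not be known. The totals at prices $\pi$ are

$$S(\pi)=\sum_{i,j}\psi_{ij}(-\pi_i-\pi_j)\,(e_i+e_j),$$

and $\varphi(x)$ is the unique solution of $w=S(c+x+Bw)$.

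We distinguish two kinds of trial.

- In a *tax trial*, the authority imposes $x$ and observes $\varphi(x)$, as in [5].
- In a *price trial*, it fixes $\pi$ by variable levies, which cover the gap between $\pi$ and the local prices, and observes $S(\pi)$.

Individual shipments are never observed.

**Theorem 4.2:** *Let $Q\ge\max\{16,N\}$. Suppose that $c$ and $B$ are known, that $B_{vv}\in[1/Q,Q]$, and that all $\psi_{ij},\underline u_v,\overline u_v$ are regular laws of size $Q$. Let $x_0$, $\varphi(x_0)$ and $R$ be given such that (16) has a solution within distance $R$ of $x_0$. With probability at least $1-1/Q$, taxes with residual at most $R/Q$ can be found using either*

(a) *$\sqrt N\,W(Q)$ price trials, or*

(b) *$\sqrt{N(1+\kappa)}\,W(Q)$ tax trials, where $\kappa$ is a known upper bound on $\max_vB_{vv}\sum_{e\ni v}\sup\psi_e'$.*

**Proof:** For the variable $(\pi,x)\in\mathbb R^{2N}$, put $w=B^{-1}(\pi-x-c)$. Consider (1) with

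$$f(\pi,x)=(w-S(\pi),\ -w),\qquad\Phi(\pi,x)=\{0\}\times(-\mathcal U(x)).$$

The map $f$ consists of the laws $t\mapsto-\psi_{ij}(-t)$ along $(e_i+e_j,0)$ and of affine laws along $(e_v,-e_v)$. So (H1) and (H2) hold with size $Q^{O(1)}$, and one price trial evaluates $f$.

The solutions are the pairs $(c+x+B\varphi(x),x)$ with $x$ solving (16). Monotonicity of $-S$ shows that $\varphi$ is $Q$-Lipschitz. Hence $(c+x_0+B\varphi(x_0),x_0)$ is within $Q^{O(1)}R$ of a solution.

Suppose that $(\pi,x)$ has residual at most $\delta$. Then $\|w-S(\pi)\|\le\delta$. Since

$$S(\pi)=\varphi\big(x+B(w-S(\pi))\big),$$

we get $\|w-\varphi(x)\|\le(1+Q^2)\delta$. Thus $x$ has residual at most $(2+Q^2)\delta$ in (16). Theorem 3.1, applied with a power of $Q$, proves (a).

For (b), we simulate a price trial at $\pi$. Given $v\in\mathbb R^N$, impose the tax $x=\pi-c-B^{1/2}v$ and compute

$$z(v)=B^{1/2}\varphi(x)-v.$$

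The resulting prices are $\pi+B^{1/2}z(v)$. Therefore

$$z(v)+\mathcal G(z(v))=-v,\qquad\mathcal G(z)=-B^{1/2}S(\pi+B^{1/2}z).$$

The map $\mathcal G$ is a $2\kappa$-Lipschitz gradient of a convex function. It follows that $-z(v)$ is a $1$-Lipschitz gradient of a $(1+2\kappa)^{-1}$-strongly convex function. Its zero is $v=B^{1/2}S(\pi)$.

Start Nesterov's accelerated method [6] at $B^{1/2}\varphi(x_0)$, which is within $Q^{O(1)}R$ of this zero. After $O(\sqrt{1+\kappa}\,\log^3Q)$ tax trials it gives $S(\pi)$ to the accuracy required in Theorem 3.1. ■

**Remark 4.1:** Suppose that the ends of the ranges have slopes at least $1/Q$, as for the moving boxes of [5]. The proof of (5) uses only that $f$ is monotone and Lipschitz, so it applies to $-\varphi$. Restarting Theorem 4.2, with one tax trial at each restart, then gives linear convergence. No strong monotonicity of the market response is needed.

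**Remark 4.2:** Part (b) improves on cutting planes only when $\kappa$ is polynomially smaller than $N$. If all slopes on a complete network are of order one, then $\kappa$ is of order $N$, and only part (a) gives a gain.

## 5. Conclusion

For regular network maps and regular moving boxes, a black-box IQVIP can be solved to polynomial accuracy with $n^{1/2+o(1)}$ evaluations when its size is polynomial in $n$. The method converges linearly under strong monotonicity, and its dependence on the condition number is subpolynomial. Knowing the directions of the network is thus enough to break the barrier of $n$ trials, even when the laws are nonlinear, unknown and observed only in aggregate.

The result is asymptotic. The factor $W(Q)$ has not been optimized and is far too large for direct use, and trial policies may be far from the final one. We have not proved that the exponent $1/2$ is optimal. It also remains open whether the regularity condition (4), or the factor $\sqrt{1+\kappa}$ for tax trials, can be removed.
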